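# The Noisy Power Method at Finite Depth: Sharp Captured-Variance Bounds without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy power method is a standard low-memory algorithm for differentially private principal component analysis (PCA). Hardt and Price (2014) asked how it performs under the captured-variance objective, for which perturbing the full covariance matrix is nearly optimal. We settle this question for Gaussian noise of a fixed level, where the depth governs a tradeoff resembling the one Li and Tsuchiya (2026) found for Newton–Schulz. For $k$ columns in dimension $d\ge2k$, we determine the worst-case expected error of a random iterate up to universal constants, for every depth, noise level, and spectral shift. Under $\rho$-concentrated privacy, the error of the plain method grows as the cube root of the norm of the input. A shift reduces it to $\Theta(k\sqrt{d\log(d/k)/\rho})$, within a factor $\sqrt{\log(d/k)}$ of full-matrix perturbation. The proof rests on an exact identity: the iteration is a reversible Markov chain whose equilibrium is a matrix Bingham distribution. We also prove gap-free mixing, which gives a sampler for this distribution on real subspaces with running time polynomial in the dimension and the spectral range.

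## 1 Introduction

PCA seeks a $k$-dimensional subspace that captures as much of the variance of a data set as possible. Under differential privacy, the benchmark is the mechanism of Dwork et al. (2014), which adds Gaussian noise to the $d\times d$ covariance matrix and diagonalizes the result. For fixed privacy parameters it loses $O(k\sqrt d)$ of the optimal variance. This bound needs no eigengap, does not grow with the data set, and is optimal up to logarithmic factors.

The noisy power method avoids the dense perturbation. It repeatedly multiplies a $d\times k$ matrix by the covariance, adds noise, and orthonormalizes. Hardt and Price (2014) bound the angle between its output and the leading eigenspace in terms of the eigengap. In their Section 1.2, they leave open its performance under the objective of Dwork et al. An angle bound does not answer this, because it becomes vacuous as the gap closes.

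The underlying difficulty is that the leading eigenspace is a discontinuous function of the matrix. Li and Tsuchiya (2026) face a similar discontinuity, that of the polar factor in the Muon optimizer. They associate the truncated Newton–Schulz iteration with a smoothed spectral potential and choose the depth to balance an approximation penalty against a stability cost. Their guarantee never requires the iteration to come close to its limit. The open question can be phrased in similar terms:

> *How much variance does the private power method capture when its depth is used as a smoothing parameter?*

### 1.1 Contributions of this paper

We give matching upper and lower bounds. The answer depends on whether a multiple of the identity is added to the input, although this changes neither the objective nor the privacy analysis.

**Theorem 1.1** (Informal version of Corollary 5.2). *Let $k\le d/2$, and consider inputs $0\preceq A_0\preceq\Lambda I$ with $\Lambda$ large. Calibrate the noise for $\rho$-concentrated privacy by composition, and return a random iterate. At the best depth, the worst-case expected loss of variance is*
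$$\Theta\Big(k\big(\Lambda d\log(d/k)/\rho\big)^{1/3}\Big)\ \text{ when run on }A_0,\qquad \Theta\Big(k\sqrt{d\log(d/k)/\rho}\Big)\ \text{ when run on }A_0+\Lambda I.$$
*No other shift improves the second rate.*

The method uses exactly $k$ columns and $O(dk)$ working memory. In the shifted method, returning the last iterate costs one further logarithmic factor (Proposition 4.2).

**Technical contributions.** The expected logarithmic growth of volume over $L$ steps is a smoothed version of the spectral potential $\sum_{i\le m}\log\lambda_i$. Its penalty decays as $1/L$. The stability cost is the noise needed to hide a change of the input from $L$ steps, and the variance of that noise grows linearly in $L$. This division of the error resembles that of Li and Tsuchiya (2026). The estimates are different, because our iteration is random and does not act separately on each eigenvalue.

Our main tool is Lemma 3.1, which identifies the equilibrium of the iteration as a matrix Bingham distribution. Comparison with the stationary chain shows that the noise enters the error quadratically, divided by the scale of the eigenvalues. This is why the shift helps. The same identity yields the noise-dependent half of the lower bound.

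We also show that the chain reaches equilibrium at a gap-free rate (Theorem 5.3). It therefore implements the exponential mechanism of Chaudhuri et al. (2013) in polynomial time (Corollary 5.4).

### 1.2 Related work

**Noisy power method.** Hardt and Price (2014) allow adversarial noise and conjecture a gap-free spectral-norm bound with $2k$ columns and error linear in the noise. Balcan et al. (2016) weaken the gap dependence and prove a gap-free spectral-norm bound under a stronger noise condition. A bound linear in the noise cannot exhibit the gain from shifting. Closest to our upper bound, Ene and Nguyen (2026) analyze a single noisy vector without a gap by telescoping a logarithmic potential. The shifted method is a noisy form of Oja's iteration. Jain et al. (2018) use that iteration privately for $k=1$, and Allen-Zhu and Li (2017) give gap-free guarantees for it under sampling noise.

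**Bingham sampling.** Chaudhuri et al. (2013) implement their mechanism by a Gibbs sampler without a mixing bound. Polynomial-time samplers are known for $k=1$ (Kapralov and Talwar, 2013; Ge et al., 2021) and for complex subspaces (Leake et al., 2021). We are not aware of an earlier gap-free polynomial bound for real subspaces of general dimension, or of an earlier statement of Lemma 3.1.

**Smoothed potentials and random products.** For one column and no noise, our potential is essentially the averaged potential of Carmon et al. (2019). Our mixing proof uses path coupling (Bubley and Dyer, 1997) and the unitary-representation method for random matrix products. That method originates with Furstenberg (1963), and Goldsheid (2022) develops it for nonstationary products. We obtain an explicit contraction rate from a Cramér–Rao argument.

## 2 Private PCA setting and the noisy power method

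Here we fix the objective, the privacy model, and the algorithm.

**Notation.** A *frame* is a matrix with orthonormal columns, identified with its span when only the span matters. We write $\mu_0$ for the uniform distribution on subspaces of a given dimension, and $\operatorname{vol}(Y)=\det(Y^\top Y)^{1/2}$. Eigenvalues are listed in decreasing order. Appendix B states the standard facts that we use.

### 2.1 Objective and privacy

Let $H$ be symmetric with eigenvalues $h_i$ and orthonormal eigenvectors $u_i$. For a $d\times m$ frame $X$, put $p_i=\|X^\top u_i\|^2$. Since $\sum_ip_i=m$, the variance that $X$ fails to capture is
$$\mathcal E_H(X):=\sum_{i\le m}h_i-\operatorname{tr}(X^\top HX)=\sum_{i\le m}(h_i-h_m)(1-p_i)+\sum_{i>m}(h_m-h_i)p_i. \tag{1}$$
It is nonnegative and satisfies $\mathcal E_{H+sI}=\mathcal E_H$.

The private input satisfies $0\preceq A_0\preceq\Lambda I$ for a public bound $\Lambda$. Two inputs are neighbors if $\|A_0-A_0'\|_F\le1$. This covers adding or removing a record $a$ with $\|a\|\le1$ in $A_0=\sum_ja_ja_j^\top$. We use $\rho$-zero-concentrated differential privacy ($\rho$-zCDP), which implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy (Bun and Steinke, 2016).

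### 2.2 The noisy power method

**Algorithm 1.** The inputs are $A\succeq0$, a rank $1\le k<d$, a depth $L\ge1$, and a noise level $\sigma>0$.

1. Draw a uniformly random $d\times k$ frame $X_0$.
2. For $\ell=1,\dots,L$, draw $Z_\ell$ with independent standard Gaussian entries and compute the QR factorization $AX_{\ell-1}+\sigma Z_\ell=X_\ell R_\ell$, where $R_\ell$ has positive diagonal.
3. Return $X_\tau$ for an independent uniform $\tau\in\{1,\dots,L\}$.

Let $\lambda_i$ denote the eigenvalues of $A$ and $\mu_\ell$ the law of the span of $X_\ell$. Set $\nu:=\sigma\sqrt d$.

For private PCA we take $A=A_0+sI$ with a public shift $s\ge0$. Each product has Frobenius sensitivity at most one. By the Gaussian mechanism and adaptive composition (Bun and Steinke, 2016), the whole run is $\rho$-zCDP when
$$\sigma^2=L/(2\rho). \tag{2}$$

We realize the noise as $Z_\ell=G_\ell X_{\ell-1}$, with independent standard Gaussian $d\times d$ matrices $G_\ell$. This preserves the law of the run. The frame $X_\ell$ then spans the range of $M_\ell X_0$, where
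$$B_\ell:=A+\sigma G_\ell,\qquad M_\ell:=B_\ell\cdots B_1 .$$
These matrices are almost surely invertible.

## 3 The equilibrium of the noisy power method

The spans of the iterates form a Markov chain. In this section we find its stationary law and bound the error under that law. For symmetric $H$, the *matrix Bingham distribution* $\pi_H$ on $m$-dimensional subspaces has density proportional to $\exp\operatorname{tr}(X^\top HX)$ with respect to $\mu_0$.

**Lemma 3.1.** *For every rank $m$, the chain $X\mapsto\operatorname{span}(AX+\sigma Z)$ is reversible with respect to $\pi:=\pi_{A^2/(2\sigma^2)}$.*

*Proof.* Apply Lemma B.1 with $N=AX$ and integrate out $C$. The transition density from $X$ to $X'$ with respect to $\mu_0$ is
$$e^{-\|AX\|_F^2/(2\sigma^2)}\,\psi(X'^\top AX),\qquad \psi(B):=c\int|\det C|^{d-m}e^{(2\langle C,B\rangle-\|C\|_F^2)/(2\sigma^2)}\,dC .$$
The substitution $C\mapsto C^\top$ gives $\psi(B)=\psi(B^\top)$. Hence the transition density multiplied by $e^{\|AX\|_F^2/(2\sigma^2)}$ is symmetric in $X$ and $X'$. ∎

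By data processing, $\mathrm{KL}(\mu_\ell\|\pi)$ is nonincreasing. Expanding the density of $\pi$ shows that
$$\mathrm{KL}(\mu_\ell\|\mu_0)+\frac{\mathbb E\,\mathcal E_{A^2}(X_\ell)}{2\sigma^2}\quad\text{is nonincreasing in }\ell\ge0. \tag{3}$$

The error at equilibrium is bounded independently of the spectrum.

**Lemma 3.2.** *For every symmetric $H$ and rank $m$, we have $\mathbb E_{\pi_H}\mathcal E_H\le(2\log2)\,m(d-m)$.*

*Proof.* Let $U$ be a leading $m$-dimensional eigenspace, with projector $P$, and let $W=|H-h_mI|$. For $\Pi=XX^\top$, equation (1) reads
$$\mathcal E_H(X)=\operatorname{tr}\big(WP(I-\Pi)P\big)+\operatorname{tr}\big(W(I-P)\Pi(I-P)\big).$$
Let $\theta_i\in(0,\pi/2]$ be the nonzero principal angles between $X$ and $U$. The corresponding principal vectors of $X$ are $a_i\cos\theta_i+b_i\sin\theta_i$, with orthonormal $a_i\in U$ and $b_i\in U^\perp$. Therefore
$$\mathcal E_H(X)=\sum_i\sin^2\theta_i\,\big(a_i^\top Wa_i+b_i^\top Wb_i\big).$$
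Let $\operatorname{mid}(X)$ be the subspace obtained by halving each angle. Since $\sin^2(\theta/2)\le\frac12\sin^2\theta$ on $[0,\pi/2]$, we have $\mathcal E_H(\operatorname{mid}X)\le\mathcal E_H(X)/2$. Lemma B.2 now gives
$$\int e^{-\mathcal E_H}d\mu_0\ge2^{-m(d-m)}\int e^{-\mathcal E_H\circ\operatorname{mid}}d\mu_0\ge2^{-m(d-m)}\int e^{-\mathcal E_H/2}d\mu_0 .$$
Thus $\mathbb E_{\pi_H}e^{\mathcal E_H/2}\le2^{m(d-m)}$, and Jensen's inequality finishes the proof. ∎

## 4 Captured variance for a general depth and noise level

We first treat $L$ and $\sigma$ as independent parameters. Section 5 links them through (2).

### 4.1 Error bound

Define
$$\omega:=\max\{\lambda_d,\nu\},\qquad \bar\lambda:=\max\{\lambda_k,\nu\},\qquad w(x):=\frac{1+\log(x/\omega)}{x}.$$
The function $w$ decreases on $[\omega,\infty)$, so $w(\bar\lambda)\le1/\omega$.

**Theorem 4.1.** *For $k\le d/2$ and every $A\succeq0$, Algorithm 1 satisfies*
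$$\mathbb E\,\mathcal E_A(X_\tau)\le\frac{k\lambda_1\log(4ed/k)}{L}+38\,k\nu^2w(\bar\lambda).$$

The first term is the penalty for stopping at depth $L$. The second is the stability cost, which increases with $L$ under (2). The bound transfers to the last iterate as follows, with the proof in Appendix C.1.

**Proposition 4.2.** *If $\lambda_k>0$, then*
$$\mathbb E\,\mathcal E_A(X_L)\le\frac{2\lambda_1}{\lambda_k}\,\mathbb E\,\mathcal E_A(X_\tau)+\frac{k\nu^2}{\lambda_k}\log\Big(1+\frac{\lambda_1^2}{\nu^2}\Big).$$

### 4.2 Proof of Theorem 4.1

#### 4.2.1 The smoothed potential

Let $r_{\ell,i}=(R_\ell)_{ii}$, and let $X_0^{(m)}$ consist of the first $m$ columns of $X_0$. Define
$$\Phi_m:=\sum_{i\le m}\log\lambda_i,\qquad \widetilde\Phi_m:=\frac1L\,\mathbb E\log\operatorname{vol}\big(M_LX_0^{(m)}\big)=\frac1L\sum_{\ell=1}^L\sum_{i\le m}\mathbb E\log r_{\ell,i}. \tag{4}$$
The last equality holds because $M_LX_0=X_LR_L\cdots R_1$ and each $R_\ell$ is upper triangular.

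**Lemma 4.3.** *If $m\le k\le d/2$ and $\lambda_m\ge\nu$, then*
$$\Phi_m-\widetilde\Phi_m\le\frac{m\log(4ed/m)}{2L}+3m\nu^2\,\frac{w(\lambda_m)}{\lambda_m}.$$

*Proof.* We first compare the uniform start with a stationary one. Condition on $M_L$. Let $s_1,\dots,s_m$ be its largest singular values and $V$ the frame of corresponding right singular vectors. Every $d\times m$ frame $X$ satisfies
$$s_1\cdots s_m\,|\det(V^\top X)|\le\operatorname{vol}(M_LX)\le s_1\cdots s_m .$$
Use the left inequality and Lemma B.3(c) for $X_0^{(m)}$. Use the right inequality for an independent rank-$m$ sample $X\sim\pi$. By Lemma 3.1, each step started from $X$ has the same expected logarithmic growth of volume. Hence
$$\widetilde\Phi_m\ge\mathbb E_{X\sim\pi}\mathbb E_Z\log\operatorname{vol}(AX+\sigma Z)-\frac{m\log(4ed/m)}{2L}. \tag{5}$$

Fix $X$, and let $t_1\ge\dots\ge t_m$ be the eigenvalues of $X^\top A^2X$. Interlacing gives $\lambda_d^2\le t_i\le\lambda_i^2$. With $\bar t_i=\max\{t_i,\nu^2/2\}$, we claim that
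$$2\,\mathbb E_Z\log\operatorname{vol}(AX+\sigma Z)\ge\sum_i\log\bar t_i. \tag{6}$$
Rotate the frame so that the columns of $AX$ are orthogonal with squared norms $t_i$. Let $j$ count the indices with $t_i\ge\nu^2/2$.

As a function of any one of the first $j$ columns, their volume is a multiple of the norm of its projection onto a space of dimension $d-j+1\ge2$. By Lemma B.3(a), adding noise to these columns one at a time cannot decrease their expected log-volume. Each later column $i$ contributes its distance to the preceding columns, which is the norm of a projection onto a space of dimension $d-i+1$. By Lemma B.3(b), the expected logarithm of the squared distance is at least $\log(\sigma^2(d-i))\ge\log(\nu^2/2)$. This proves (6).

We have $\omega^2/2\le\bar t_i\le\lambda_i^2$. The inequality $\log u\le(1-1/u)(1+\log u)$ for $u\ge1$ gives
$$\log\frac{\lambda_i^2}{\bar t_i}\le\frac{\lambda_i^2-t_i}{\lambda_i^2}\Big(1+\log\frac{2\lambda_i^2}{\omega^2}\Big)\le2(\lambda_i^2-t_i)\frac{w(\lambda_m)}{\lambda_m}.$$
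Finally, $\sum_i(\lambda_i^2-t_i)=\mathcal E_{A^2}(X)$. By Lemma 3.2, its mean under $\pi$ is at most $(4\log2)\sigma^2md\le3m\nu^2$. Substituting into (5) and (6) proves the lemma. ∎

#### 4.2.2 From volume growth to captured variance

Write $x_{\ell,i}$ for column $i$ of $X_\ell$. The next lemma shows that the noise accounts for only a second-order part of the growth.

**Lemma 4.4.** *For all $\ell$, $i$, and $\lambda>0$,*
$$\mathbb E\big[x_{\ell,i}^\top Ax_{\ell-1,i}\big]\ge\max\Big\{0,\ \lambda+\lambda\,\mathbb E\log\frac{r_{\ell,i}}\lambda-\frac{10\nu^2}{\lambda}\Big\}.$$

*Proof.* Condition on $X_{\ell-1}$ and the first $i-1$ columns of $Z_\ell$. Let $Q$ project onto the complement of $x_{\ell,1},\dots,x_{\ell,i-1}$. Put $b=QAx_{\ell-1,i}$, $a=\|b\|$, and $\zeta=\sigma Qz$, where $z$ is column $i$ of $Z_\ell$. Then
$$r_{\ell,i}=\|b+\zeta\|,\qquad x_{\ell,i}=\frac{b+\zeta}{\|b+\zeta\|},\qquad x_{\ell,i}^\top Ax_{\ell-1,i}=x_{\ell,i}^\top b .$$
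Let $c$ be the conditional mean of $x_{\ell,i}^\top b$. It is the derivative at $t=1$ of the even convex function $t\mapsto\mathbb E\|tb+\zeta\|$, so $c\ge0$. For $a>0$, we have
$$x_{\ell,i}^\top b=a-\tfrac a2\|x_{\ell,i}-b/a\|^2,\qquad \|x_{\ell,i}-b/a\|\le2\|\zeta\|/a,$$
and hence $c\ge a-2\nu^2/a$.

By Jensen's inequality, the conditional mean of $\lambda+\lambda\log(r_{\ell,i}/\lambda)$ is at most $q:=\lambda+\lambda\log(\sqrt{a^2+\nu^2}/\lambda)$. If $a\ge\lambda/4$, then
$$q\le\sqrt{a^2+\nu^2}\le a+\frac{\nu^2}{2a}\le c+\frac{10\nu^2}{\lambda}.$$
If $a<\lambda/4$, then
$$q\le\lambda(1-\log4)+\frac\lambda2\log\Big(1+\frac{16\nu^2}{\lambda^2}\Big)\le\frac{8\nu^2}{\lambda}\le c+\frac{10\nu^2}{\lambda}.$$
Taking expectations proves both bounds. ∎

#### 4.2.3 Summing over the ranks

*Proof of Theorem 4.1.* Let $j$ count the indices $i\le k$ with $\lambda_i\ge\nu$. If $j<k$, then $\bar\lambda=\omega=\nu$, and
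$$\lambda_i<\nu=\nu^2w(\bar\lambda)\qquad\text{for }j<i\le k. \tag{7}$$
This settles the case $j=0$, so assume $j\ge1$.

Set $c_m=\lambda_m-\lambda_{m+1}$ for $m<j$ and $c_j=\lambda_j$, so that $\sum_{m=i}^jc_m=\lambda_i$. Since $w(x)/x$ decreases and $\lambda_j\ge\bar\lambda$,
$$\sum_{m\le j}c_m\frac{w(\lambda_m)}{\lambda_m}\le w(\lambda_j)+\int_{\lambda_j}^\infty\frac{w(x)}x\,dx=2w(\lambda_j)+\frac1{\lambda_j}\le3w(\bar\lambda).$$
The function $m\mapsto m\log(4ed/m)$ increases on $[1,k]$. Thus (4) and Lemma 4.3 give
$$\frac1L\sum_\ell\sum_{i\le j}\lambda_i\,\mathbb E\log\frac{r_{\ell,i}}{\lambda_i}=\sum_{m\le j}c_m(\widetilde\Phi_m-\Phi_m)\ge-\frac{k\lambda_1\log(4ed/k)}{2L}-9k\nu^2w(\bar\lambda).$$

For $i\le j$, apply Lemma 4.4 with $\lambda=\lambda_i$ and use $1/\lambda_i\le w(\bar\lambda)$. For $i>j$, use its nonnegativity statement and (7). We obtain
$$\sum_{i\le k}\lambda_i-\frac1L\sum_\ell\mathbb E\operatorname{tr}(X_\ell^\top AX_{\ell-1})\le\frac{k\lambda_1\log(4ed/k)}{2L}+19k\nu^2w(\bar\lambda).$$
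Because $A\succeq0$, we have $2\operatorname{tr}(X'^\top AX)\le\operatorname{tr}(X'^\top AX')+\operatorname{tr}(X^\top AX)$. The left side of the last display is therefore at least
$$\frac1{2L}\sum_\ell\mathbb E\big[\mathcal E_A(X_\ell)+\mathcal E_A(X_{\ell-1})\big]\ge\frac12\,\mathbb E\,\mathcal E_A(X_\tau).\qquad∎$$

## 5 Sharp rates and sampling guarantees for private PCA

We now show that Theorem 4.1 is tight in the worst case, optimize the depth, and study convergence to equilibrium. The longer proofs are in Appendices C and D.

### 5.1 Worst-case error

Let $\mathcal R(s,L,\sigma)$ be the supremum of $\mathbb E\,\mathcal E_{A_0}(X_\tau)$ over $0\preceq A_0\preceq\Lambda I$, when Algorithm 1 runs on $A_0+sI$. The symbol $\asymp$ hides universal constants.

**Theorem 5.1.** *For all $k\le d/2$, $s\ge0$, $L\ge1$, and $\sigma,\Lambda>0$,*
$$\mathcal R(s,L,\sigma)\asymp k\min\Big\{\Lambda,\ \frac{(s+\Lambda)\log(d/k)}{L}+\frac{\nu^2}{s+\nu}\Big\}.$$
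*The lower bound holds on a single input for the expected error of each of $X_0,\dots,X_L$.*

The upper bound follows from $\mathcal E_{A_0}\le k\Lambda$ and Theorem 4.1, since $\lambda_1\le s+\Lambda$ and $\omega\ge(s+\nu)/2$. Appendix C.2 proves the lower bound.

Under (2) with a fixed shift, letting $L\to\infty$ gives the trivial order $k\Lambda$. The depth must therefore be limited.

### 5.2 Choice of depth and shift

**Corollary 5.2.** *Let $k\le d/2$, $D=\sqrt{d/\rho}$, and $\xi=\log(d/k)$. Assume $\Lambda\ge D\sqrt\xi$, and choose $\sigma$ by (2). Then*
$$\inf_L\mathcal R(0,L,\sigma)\asymp k(\Lambda\xi D^2)^{1/3},\qquad \inf_{s,L}\mathcal R(s,L,\sigma)\asymp kD\sqrt\xi .$$
*The first rate is attained at $L=\lceil(\Lambda\xi/D)^{2/3}\rceil$. The second is attained at $s=\Lambda$ and $L=\lceil\Lambda\sqrt\xi/D\rceil$.*

*Proof.* Here $\nu^2=D^2L/2$, and both claimed rates are at most $k\Lambda$. Both depths are at least $\xi\ge\log2$ before rounding, so substitution into Theorem 5.1 gives the upper bounds.

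For $s=0$, we have $\Lambda\xi/L+\nu\ge(\Lambda\xi\nu^2/L)^{1/3}=(\Lambda\xi D^2/2)^{1/3}$. For general $s$, if $\nu\ge s+\Lambda$, then $\nu^2/(s+\nu)\ge\Lambda/2$. Otherwise $s+\nu\le2(s+\Lambda)$, and the arithmetic–geometric mean inequality bounds the sum in Theorem 5.1 below by $2\sqrt{\xi\nu^2/(2L)}=D\sqrt\xi$. ∎

With the shifted parameters, $\lambda_1/\lambda_k\le2$ and $\lambda_1^2/\nu^2=O(L)$. By Proposition 4.2, the last iterate then has expected error $O(kD\sqrt\xi\,\log(2L))$.

### 5.3 Interpretation of the noisy power method as the exponential mechanism

The variance bound does not require the chain to have mixed. If the noise level is held fixed, however, the chain does converge at a rate independent of all eigengaps. Let $K$ denote its transition kernel.

**Theorem 5.3.** *Let $1\le k<d$ and $\kappa=12d+4\lambda_1^2/\sigma^2$. For every starting subspace $X$,*
$$\|K^L(X,\cdot)-\pi\|_{\mathrm{TV}}\le k\kappa\,e^{-L/(3\kappa)}.$$

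**Corollary 5.4.** *Let $H$ be real symmetric, and put $R=h_1-h_d$ and $\kappa=12d+8R$. Run Algorithm 1 with $A=(2H-2h_dI)^{1/2}$ and $\sigma=1$, and let $\eta\in(0,1)$.*

1. *If $L\ge3\kappa\log(k\kappa/\eta)$, then $\|\mu_L-\pi_H\|_{\mathrm{TV}}\le\eta$.*
2. *If $L\ge3\kappa\big(kR+\log(k\kappa/\eta)\big)$, then $|d\mu_L/d\pi_H-1|\le\eta$.*

*After one diagonalization of $H$, each step takes $O(dk^2)$ arithmetic operations.*

*Proof.* For this $A$ we have $\pi=\pi_H$ and $\lambda_1^2=2R$, which gives the first claim. By reversibility, $d\mu_L/d\pi$ at $X$ is the integral of $d\mu_0/d\pi$ against $K^L(X,\cdot)$. That function takes values in $[0,e^{kR}]$ and has mean one under $\pi$. Theorem 5.3 gives the second claim. ∎

For pure privacy under the addition or removal of a record, take $H=\epsilon A_0/4$ and $\eta=\epsilon/8$, where $\epsilon\le1$. Neighboring Bingham densities differ by a factor of at most $e^{\epsilon/2}$, and the second claim approximates each within a factor $e^{\epsilon/4}$. Releasing $X_LX_L^\top$ is therefore $\epsilon$-differentially private. By Lemma 3.2, its expected error is at most $7kd/\epsilon$.

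## 6 Conclusion and future work

We determined the worst-case loss of variance of the Gaussian noisy power method by treating its depth as a smoothing parameter. The plain method falls polynomially short of full-matrix perturbation. A shift reduces the gap to $\sqrt{\log(d/k)}$, and no choice of depth or shift removes this factor.

Several refinements remain open. The sharp upper bound concerns a random iterate, and our bound for the last iterate has an extra logarithm. The noise level is constant, so the coherence-dependent scaling of Hardt and Price (2014) is not covered. The lower bounds in Corollary 5.2 assume the calibration (2), which protects all iterates, and less noise may suffice when only one is released. Finally, the sampler is analyzed in exact arithmetic, and its running time is polynomial in $R$ rather than in $\log R$.

## References

- Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.
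- M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.
- R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.
- K. Chaudhuri, A. D. Sarwate, and K. Sinha. A near-optimal algorithm for differentially-private principal components. *JMLR*, 14, 2013.
- I. Chavel. *Riemannian Geometry: A Modern Introduction*. Cambridge University Press, 2006.
- C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.
- A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 20, 1998.
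- A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.
- H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 1963.
- R. Ge, H. Lee, J. Lu, and A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021.
- I. Goldsheid. Exponential growth of products of non-stationary Markov-dependent matrices. *Int. Math. Res. Not.*, 2022.
- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014. arXiv:1311.2495.
- P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. *ICML*, 2018.
- M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.
- J. Leake, C. McSwiggen, and N. K. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021.
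- M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: the smoothing benefit in nonsmooth nonconvex optimization. arXiv preprint, August 2026.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

## Appendix A Comparison with prior guarantees

| Reference | Method | Criterion | Eigengap needed | Loss of variance under $\rho$-zCDP |
|---|---|---|---|---|
| Dwork et al. (2014) | Dense perturbation | Variance | No | $O(k\sqrt{d/\rho})$ |
| Hardt and Price (2014) | Power method | Principal angle | Yes | Left open |
| Theorem 5.1, $s=0$ | Power method | Variance | No | $\Theta(k(\Lambda d\log(d/k)/\rho)^{1/3})$ |
| Theorem 5.1, $s=\Lambda$ | Power method | Variance | No | $\Theta(k\sqrt{d\log(d/k)/\rho})$ |

The last two rows use the depths and assumptions of Corollary 5.2. Dense perturbation forms a $d\times d$ noise matrix. The power method stores $O(dk)$ numbers and accesses the input only through matrix products.

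## Appendix B Auxiliary lemmas

The first lemma is the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) applied to a Gaussian density.

**Lemma B.1.** *Let $Y=N+\sigma Z\in\mathbb R^{n\times m}$, with $m\le n$ and $Z$ standard Gaussian. Choose a frame $F$ measurably for each subspace, and write $Y=FC$. With respect to $\mu_0$ times Lebesgue measure, $(\operatorname{span}Y,C)$ has density*
$$c\,|\det C|^{n-m}\exp\Big(-\frac{\|C\|_F^2-2\langle C,F^\top N\rangle+\|N\|_F^2}{2\sigma^2}\Big),$$
*where $c$ depends only on $n$, $m$, and $\sigma$.*

**Lemma B.2.** *The map $\operatorname{mid}$ that halves the principal angles to a fixed $m$-dimensional subspace is defined almost everywhere. For measurable $g\ge0$,*
$$\int g\,d\mu_0\ge2^{-m(d-m)}\int g\circ\operatorname{mid}\,d\mu_0.$$

*Proof.* The Grassmannian has dimension $m(d-m)$ and nonnegative curvature, and its minimizing geodesics scale the principal angles linearly (Edelman et al., 1998). Off the cut locus, which is null, $\operatorname{mid}$ is the injective map $v\mapsto v/2$ in normal coordinates. Bishop's comparison theorem states that, under nonnegative Ricci curvature, the volume density in these coordinates is nonincreasing along rays (Chavel, 2006, Chapter III). Hence the Jacobian of $\operatorname{mid}$ is at least $2^{-m(d-m)}$. ∎

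**Lemma B.3.** *Let $z$ be standard Gaussian in $\mathbb R^n$ with $n\ge2$, and let $b\in\mathbb R^n$.*

*(a) $\mathbb E\log\|b+\sigma z\|\ge\log\|b\|$.*

*(b) $\mathbb E\log\|b+\sigma z\|^2\ge\log(\sigma^2(n-1))$.*

*(c) For a fixed $d\times m$ frame $V$ and a uniform frame $X$ of the same size, $\mathbb E\log\det(V^\top X)^2\ge-m\log(4ed/m)$.*

*Proof.* Part (a) is the subharmonicity of $\log\|\cdot\|$ in dimension at least two. For (b), a noncentral chi-squared variable stochastically dominates the central one. The digamma function at $x>1/2$ exceeds $\log(x-1/2)$, so $\mathbb E\log\chi_n^2\ge\log(n-1)$.

Together with $\mathbb E\log\chi_1^2=-1.27\ldots$, this gives $\mathbb E\log\chi_i^2\ge\log(i/4)$ for all $i\ge1$. For (c), write $X=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ Gaussian. Then $\det(V^\top\Omega)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_m^2$, and $\mathbb E\log\det(\Omega^\top\Omega)\le m\log d$. The bound $m!\ge(m/e)^m$ gives the claim. ∎

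**Lemma B.4.** *Fix a $d\times k$ frame $U$, and let $O(X)=\|U^\top X\|_F^2$. There is a universal constant $C_0$ such that, for all real $t$,*
$$\log\mathbb E_{\mu_0}e^{t(O-k^2/d)}\le C_0kt^2/d.$$

This is sub-Gaussian concentration on $SO(d)$ (Meckes, 2019, Chapter 5), applied to the $2\sqrt k$-Lipschitz function $Q\mapsto O(QX)$, whose mean is $k^2/d$.

## Appendix C Deferred proofs of the variance bounds

### C.1 Proof of Proposition 4.2

Let $v=\sigma^2+\lambda_1^2/d$. A centered Gaussian matrix with independent entries of variance $v$ has a uniform span. By data processing,
$$\mathrm{KL}(K(X,\cdot)\|\mu_0)\le\mathrm{KL}\big(\mathcal N(AX,\sigma^2I)\,\|\,\mathcal N(0,vI)\big)\le\frac{dk}2\log\Big(1+\frac{\lambda_1^2}{\nu^2}\Big).$$
By convexity, the same bound holds for $\mathrm{KL}(\mu_\ell\|\mu_0)$ when $\ell\ge1$. For $1\le\ell\le L$, (3) then gives
$$\mathbb E\,\mathcal E_{A^2}(X_L)\le\mathbb E\,\mathcal E_{A^2}(X_\ell)+k\nu^2\log(1+\lambda_1^2/\nu^2).$$
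A termwise comparison in (1) shows that $\lambda_k\mathcal E_A\le\mathcal E_{A^2}\le2\lambda_1\mathcal E_A$. Averaging over $\ell$ proves the claim. ∎

### C.2 Proof of the lower bound in Theorem 5.1

We use matrices $A=aI+\gamma UU^\top$ for a $d\times k$ frame $U$. With $o_\ell=\mathbb E\,O(X_\ell)$, we have $\mathbb E\,\mathcal E_A(X_\ell)=\gamma(k-o_\ell)$ and $o_0=k^2/d\le k/2$.

**The stability term.** Take $a=s$ and
$$\gamma=\gamma_1:=\min\Big\{\Lambda,\frac{c_1\nu^2}{s+\nu}\Big\},\qquad c_1:=\min\Big\{1,\frac1{16C_0}\Big\}.$$
Since $\gamma\le\nu$, the number $g=(2s\gamma+\gamma^2)/(2\sigma^2)$ is at most $c_1d$. By (3), $\mathrm{KL}(\mu_\ell\|\mu_0)\le g(o_\ell-o_0)$. The variational formula for relative entropy and Lemma B.4 with $t=2g$ give
$$2g(o_\ell-o_0)\le\mathrm{KL}(\mu_\ell\|\mu_0)+4C_0kg^2/d.$$
Thus $o_\ell-o_0\le4C_0kg/d\le k/4$. The expected error is at least $k\gamma_1/4$ for every $\ell$.

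**The penalty term.** Take $a=s+\Lambda/2$ and
$$\gamma=\gamma_2:=\min\Big\{\frac\Lambda2,\frac{a\log(d/k)}{8L}\Big\}.$$
Set $\alpha=(1+\gamma/a)^2$, so that $\alpha^L\le(d/k)^{1/4}$. For a frame $X$, factor $AX=\widehat X\widehat R$ with $\widehat X$ a frame. Then $\|\widehat R^{-1}\|_{\mathrm{op}}\le1/a$, and hence $O(\widehat X)\le\alpha O(X)$.

Let $\widehat\Pi$ and $\Pi'$ project onto the ranges of $\widehat X$ and $AX+\sigma Z$. The law of $\Pi'$ is invariant under all orthogonal maps that fix the range of $\widehat X$ pointwise. Therefore $\mathbb E\Pi'$ is block diagonal and equals a scalar $b$ on the complement of this range. In particular, $\mathbb E\Pi'\preceq\widehat\Pi+bI$. Since $(I-\Pi')\widehat X=-\sigma(I-\Pi')Z\widehat R^{-1}$,
$$b(d-k)=\mathbb E\operatorname{tr}\big((I-\widehat\Pi)\Pi'\big)=\mathbb E\|(I-\Pi')\widehat X\|_F^2\le k\nu^2/a^2 .$$
It follows that $o_\ell\le\alpha o_{\ell-1}+2k^2\nu^2/(da^2)$. Using $\alpha-1\ge2\gamma/a$, we obtain for $\ell\le L$
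$$o_\ell\le\alpha^L\,\frac{k^2}d\Big(1+\frac{\nu^2}{a\gamma}\Big).$$
If $\gamma_2\ge4\nu^2/a$, this is at most $\frac54\,2^{-3/4}k<\frac34k$, and the expected error is at least $k\gamma_2/4$.

**Combining the two inputs.** If instead $\gamma_2<4\nu^2/a$, then $s\gamma_2<4\nu^2$ and $\gamma_2^2\le a\gamma_2<4\nu^2$. Hence $\gamma_2(s+\nu)<6\nu^2$, and so $\gamma_2\le6\gamma_1/c_1$. In either case, one of the two inputs has expected error at least a universal constant times $k\max\{\gamma_1,\gamma_2\}$ for all $\ell\le L$. Both inputs satisfy $0\preceq A-sI\preceq\Lambda I$, and $\max\{\gamma_1,\gamma_2\}$ has the order of the minimum in the theorem. ∎

## Appendix D Proof of Theorem 5.3

We drive two chains with the same matrices $B_\ell$. When their subspaces differ in one direction, their distance is governed by a product of $2\times2$ matrices.

### D.1 Contraction on the projective line

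Represent lines in $\mathbb R^2$ by $v_\theta=(\cos\theta,\sin\theta)$, with $\theta$ taken modulo $\pi$. In this subsection $\pi$ is the usual constant, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability measure on lines. An invertible matrix $C$ induces a map $\theta\mapsto C\cdot\theta$ with Jacobian $J_C(\theta)=|\det C|/\|Cv_\theta\|^2$. The operator
$$(T_Cf)(\theta):=J_C(\theta)^{1/2}f(C\cdot\theta)$$
is unitary on $L^2$, and $T_{C'C}=T_CT_{C'}$.

**Lemma D.1.** *Let $2\le n\le d$, and let $N\in\mathbb R^{2\times2}$ satisfy $\|N\|_{\mathrm{op}}\le\lambda_1$. Suppose $C$ has density*
$$p_N(C)\propto|\det C|^{n-2}e^{-\|C-N\|_F^2/(2\sigma^2)}.$$
*For every $f\in L^2$, the function $g=\mathbb E\,T_Cf$ satisfies*
$$\|g\|_2\le(1+1/\kappa)^{-1/2}\|f\|_2,\qquad\|g\|_\infty\le\sqrt{3\kappa}\,\|f\|_2 .$$

*Proof.* Let $S$ be either $S_1=\operatorname{diag}(1,-1)$ or $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Since $\det e^{tS}=1$, the matrix $Ce^{tS}$ has density $p_N(\,\cdot\,e^{-tS})$. Let $\varsigma$ be the score of this family at $t=0$, which has mean zero. Using $S^2=I$, the Fisher information is
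$$\mathbb E\varsigma^2=-\mathbb E\,\partial_t^2\log p_N(Ce^{-tS})\big|_{t=0}=\sigma^{-2}\,\mathbb E\big[\|C\|_F^2+\langle C-N,C\rangle\big].$$
Substituting $C\mapsto e^tC$ in the normalizing integral and differentiating gives $\mathbb E\langle C-N,C\rangle=2n\sigma^2$. Also, $\|C\|_F^2\le2\langle C-N,C\rangle+\|N\|_F^2$. Therefore
$$\mathbb E\varsigma^2\le6n+2\lambda_1^2/\sigma^2\le\kappa/2.$$

We have $T_{e^{tS}}g=\int T_Cf\;p_N(Ce^{-tS})\,dC$. The Gaussian tails allow differentiation in $L^2$, and the derivative at zero is $D_Sg=\mathbb E[\varsigma\,(T_Cf-g)]$. Cauchy–Schwarz and unitarity give
$$\|D_Sg\|_2^2\le\tfrac\kappa2\big(\|f\|_2^2-\|g\|_2^2\big).$$
Direct differentiation shows that, as distributions,
$$D_{S_1}g=-g'\sin2\theta-g\cos2\theta,\qquad D_{S_2}g=g'\cos2\theta-g\sin2\theta .$$
Solving for $g'$ shows that $g'\in L^2$. Adding the squares yields
$$\|g'\|_2^2+\|g\|_2^2\le\kappa\big(\|f\|_2^2-\|g\|_2^2\big).$$
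This proves the first bound. The second follows from $\|g\|_\infty^2\le\|g\|_2^2+\pi\|g\|_2\|g'\|_2\le3(\|g\|_2^2+\|g'\|_2^2)$. ∎

### D.2 Coupling of adjacent subspaces

Call two $k$-dimensional subspaces *adjacent* if their intersection has dimension $k-1$.

**Lemma D.2.** *Let $\Pi_\ell$ and $\Pi_\ell'$ project onto the images of two adjacent subspaces under $M_\ell$. For $\ell\ge1$,*
$$\mathbb E\|\Pi_\ell-\Pi_\ell'\|_F^{1/2}\le2^{1/4}\sqrt{3\kappa}\,(1+1/\kappa)^{-(\ell-1)/2}.$$

*Proof.* Let $E^-$ and $E^+$ be the intersection and the sum of the two subspaces, and put $E_j^\pm=M_jE^\pm$. Choose a frame $F_j$ for the plane $E_j^+\cap(E_j^-)^\perp$ as a measurable function of the pair $(E_j^-,E_j^+)$. Set $C_j=F_j^\top B_jF_{j-1}$ and $C=C_\ell\cdots C_1$. Then $M_\ell$ maps $E^-+\operatorname{span}(F_0v)$ to $E_\ell^-+\operatorname{span}(F_\ell Cv)$.

Condition on $G_1,\dots,G_{j-1}$ and on the restriction of $G_j$ to $E_{j-1}^-$. This determines $E_j^-$ and leaves $G_jF_{j-1}$ standard Gaussian. The projection of $B_jF_{j-1}$ onto $(E_j^-)^\perp$ is thus a Gaussian matrix with two columns, in a space of dimension $n=d-k+1$. By Lemma B.1, after further conditioning on $E_j^+$, the matrix $C_j$ has density $p_{N_j}$ with $N_j=F_j^\top AF_{j-1}$.

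This density depends only on the pairs at times $j-1$ and $j$. Given the past, the law of the next pair depends only on the current pair. The joint law therefore factorizes: conditionally on the whole trajectory of pairs, the $C_j$ are independent with densities $p_{N_j}$.

Under this conditioning, $\mathbb EJ_C^{1/2}=(\mathbb ET_{C_1})\cdots(\mathbb ET_{C_\ell})\mathbf 1$. Apply the second bound of Lemma D.1 to the leftmost factor and the first bound to the others. This gives
$$\mathbb EJ_C(\theta)^{1/2}\le\sqrt{3\kappa}\,(1+1/\kappa)^{-(\ell-1)/2}$$
for almost every $\theta$, and then for every $\theta$ by Fatou's lemma.

If $\theta$ and $\theta'$ represent the two initial subspaces, then
$$\|\Pi_\ell-\Pi_\ell'\|_F=\sqrt2\,|\sin(C\cdot\theta-C\cdot\theta')|=\sqrt2\,|\sin(\theta-\theta')|\sqrt{J_C(\theta)J_C(\theta')} .$$
Take square roots, apply Cauchy–Schwarz, and average over the trajectory of pairs. ∎

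### D.3 Convergence in total variation

The theorem is trivial for $L=1$, so let $L\ge2$. By basis exchange, any two $k$-dimensional subspaces are joined by at most $k$ adjacent steps. The square root of a metric is a metric, so Lemma D.2 holds for arbitrary pairs with an additional factor $k$.

Frames $X$ and $X'$ made of principal vectors satisfy $\|X-X'\|_F\le\|\Pi-\Pi'\|_F$, where $\Pi$ and $\Pi'$ are their projectors. Comparing the two Gaussian laws of the next product gives
$$\|K(X,\cdot)-K(X',\cdot)\|_{\mathrm{TV}}\le\min\Big\{1,\frac{\lambda_1\|\Pi-\Pi'\|_F}{2\sigma}\Big\}\le\frac{\kappa^{1/4}}2\|\Pi-\Pi'\|_F^{1/2}.$$
Couple the first $L-1$ steps through the matrices $B_j$, and use this inequality for the last step. For any two starting subspaces,
$$\|K^L(X,\cdot)-K^L(X',\cdot)\|_{\mathrm{TV}}\le\frac{2^{1/4}\sqrt3}{2}\,k\kappa^{3/4}(1+1/\kappa)^{-(L-2)/2}\le k\kappa\,e^{-L/(3\kappa)},$$
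where the last inequality uses $\kappa\ge24$. Averaging $X'$ over the stationary law of Lemma 3.1 proves the theorem. ∎
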